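# The Price of Sharing One Reward Model in Out-of-Distribution Preference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the meta-learning approach to out-of-distribution (OOD) preference learning, one reward model (RM) guides the fine-tuning of every task. We ask how much this loses against one RM per task. The answer depends on the partition function that is omitted from the fine-tuning loss. If it is kept, every shared RM can fail on half of the tasks. If it is omitted, a shared RM is universal for a family of Gaussian policies with at least two parameters: as the condition number $\kappa$ grows, it steers nearly all tasks close to arbitrarily prescribed policies. The construction uses Nikodym sets, and tube geometry also limits every other strongly convex policy class. With two parameters, the optimal worst-case fraction of misaligned tasks is $\Theta(1/\log\kappa)$. In general, the worst-case loss is at least a power of the Kakeya volume constant, and ruling out polynomial rates in all dimensions is equivalent to the Kakeya volume conjecture.

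## 1 Introduction

Preference data are expensive, so it is attractive to reuse one RM across distributions. Jia [1] formulates this as a bilevel problem. Each task fine-tunes its policy by reward-weighted maximum likelihood, and the shared RM is chosen to minimize the average preference loss of the resulting policies. The analysis in [1] concerns stationary points. It does not say how small the loss of even the best shared RM can be.

Related theory also leaves this question open. The inner update goes back to Dayan and Hinton [2] and Peters and Schaal [3], and Štrupl et al. [4] study its repeated application to one problem. Abel et al. [5] ask what rewards can express under exact reward maximization. Qu et al. [6] show that unrestricted bilevel reweighting can recover a clean preference optimum on one distribution. Here one function of a prompt and a response must serve a continuum of tasks, without being told the task. We know of no earlier bounds on the resulting approximation error. Our contributions are as follows.

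- **The role of the partition function.** The derivation in [1], like that of Peng et al. [7], omits a normalizing factor. With that factor, sharing can have a constant price at every condition number.
- **Universality of a shared RM.** Without it, one RM approximately realizes any measurable assignment of preferred Gaussian policies to tasks. For Lipschitz assignments, the reward range is polylogarithmic in $\kappa$.
- **Lower bounds for all strongly convex policy classes.** The fraction of misaligned tasks in our construction is optimal in dimension two. In higher dimensions, we reduce the problem to Kakeya estimates and show that such estimates are needed.

## 2 Preliminaries

**Notations.** We write $B(a,R)$ for a closed Euclidean ball, $|E|$ for Lebesgue measure, and $\|v\|_A^2=v^\top Av$. Policies are positive conditional densities $\pi_\theta(y|x)$ with $\theta\in\Theta=B(0,3)\subset\mathbb R^p$. An RM is any bounded measurable function $r(x,y)$, and $w=e^{r/\beta}$ for a fixed $\beta>0$.

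Constants $c,C>0$ depend on $p$ and, in upper bounds, on the density bound and Lipschitz constant of the instance. Throughout, $\kappa$ exceeds a sufficiently large constant of this kind.

**Reward-weighted fine-tuning.** A task $\tau\in\Omega\subset B(0,2)$ has data distribution $\mathcal D^\tau(x,y)=\mathcal D_x(x)\pi_\tau(y|x)$. Thus $\tau$ is its supervised fine-tuning solution. All tasks share $\mathcal D_x$; with disjoint prompt sets, separate RMs could simply be glued together.

The KL-regularized optimum is $\pi_*=\pi_\tau w/Z(x)$, where $Z(x)=\mathbb E_{y\sim\pi_\tau(\cdot|x)}w(x,y)$. We compare

$$\bar\theta_r(\tau)=\arg\min_{\theta\in\Theta}\ \mathbb E_x\,\mathrm D_{\rm KL}\big(\pi_*(\cdot|x)\,\|\,\pi_\theta(\cdot|x)\big),\tag{1}$$

$$\theta_r(\tau)=\arg\min_{\theta\in\Theta}\ -\mathbb E_{\mathcal D^\tau}\big[w(x,y)\log\pi_\theta(y|x)\big].\tag{2}$$

Objective (2) is the inner objective of [1]. It arises from (1) by omitting $1/Z(x)$. We use the convexity and smoothness conditions of [1].

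**Assumption 1.** For every $(x,y)$, the function $-\log\pi_\theta(y|x)$ is $\mu$-strongly convex on $\Theta$ with $L$-Lipschitz gradient, and $L/\mu\le\kappa$. This function and its gradient are integrable under every $\mathcal D^\tau$.

**Problem setting.** An *instance* is a task distribution with bounded density on $\Omega$, together with a measurable map $g:\Omega\to B(0,2)$. The parameter $g(\tau)$ minimizes the preference loss of task $\tau$. Define

$$\mathrm{Miss}_\varepsilon(r)=\Pr_\tau\big(\|\theta_r(\tau)-g(\tau)\|>\varepsilon\big),\qquad \mathrm{Price}=\inf_r\mathbb E_\tau\|\theta_r(\tau)-g(\tau)\|^2 .$$

Then

$$\varepsilon^2\inf_r\mathrm{Miss}_\varepsilon(r)\le\mathrm{Price}\le\varepsilon^2+25\inf_r\mathrm{Miss}_\varepsilon(r).\tag{3}$$

Our lower bounds use two fixed instances, both with uniformly distributed tasks and Lipschitz $g$.

- The **swap instance** has $\Omega=B_+\cup B_-$, where $B_\pm=B(\pm e_1,\frac12)$, and $g(\tau)=\mp e_1+\frac12N(\tau\mp e_1)$ on $B_\pm$. Here $Ne_i=e_{i+1}$ for $i<p$ and $Ne_p=0$. Each domain prefers policies from the other.
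- The **rotation instance** has $\Omega=\{\tau\in\mathbb C:1\le|\tau|\le2\}$ and $g(\tau)=\frac32 i\tau/|\tau|$.

**Gaussian policies.** In the class $\Pi_\kappa$, prompts are uniform unit vectors and

$$\pi_\theta(\cdot|x)=\mathcal N(\theta,A_x^{-1}),\qquad A_x=xx^\top+\kappa(I-xx^\top).$$

Assumption 1 holds with $\mu=1$ and $L=\kappa$. Separate RMs lose nothing in this class. The reward $\beta\langle A_x(g(\tau)-\tau),y\rangle$ tilts $\pi_\tau$ into $\pi_{g(\tau)}$, so its bounded truncations have vanishing error under both objectives.

The price also measures the excess outer loss of [1]. Compare the responses $\pm\frac12A_x^{-1}e_k$ for uniform $k$, with Bradley–Terry labels generated by $\pi_{g(\tau)}$. Their log-likelihood ratio under $\pi_\theta$ is $\theta_k$. The excess logistic loss on $\Theta$ therefore lies between $c\|\theta-g(\tau)\|^2$ and $C\|\theta-g(\tau)\|^2$.

**Tubes.** Write points as $(t,\xi)\in\mathbb R\times\mathbb R^{p-1}$. The pair $(u,a)$ denotes the line $\xi=u+ta$. For a finite family $\mathcal M$ of lines, put

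$$X_\delta(\mathcal M;I_0)=\{(t,\xi):t\in I_0,\ \|\xi-u-ta\|<\delta\text{ for some }(u,a)\in\mathcal M\},$$

and $X_\delta(\mathcal M)=X_\delta(\mathcal M;[-1,1])$. The *Kakeya constant* is

$$\mathsf K_p(\delta)=\inf_{\mathcal M}\frac{|X_\delta(\mathcal M)|}{\delta^{p-1}\#\mathcal M},$$

taken over nonempty families with $u,a\in[-1,1]^{p-1}$ and $\delta$-separated slopes $a$. Clearly $c\delta^{p-1}\le\mathsf K_p(\delta)\le C$. The *Kakeya volume conjecture* states that $\mathsf K_p(\delta)\ge c_\gamma\delta^\gamma$ for every $\gamma>0$.

## 3 Expressive Power of a Shared Reward Model

We describe two obstructions in §3.1, prove universality in §3.2, and study the optimal rate in §3.3.

### 3.1 When Sharing Has a Constant Price

**Proposition 1.** *On the swap instance, the following hold for every RM.*

*(a) For $\Pi_\kappa$ in any dimension, $\|\bar\theta_r(\tau)-g(\tau)\|>\frac14$ on at least half of the tasks.*

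*(b) If $p=1$, then $\mathrm{Miss}_{1/4}(r)\ge\frac18$ for every class satisfying Assumption 1.*

*Proof.* See Appendix B. ∎

Part (a) holds because (1) produces only monotone maps. The same obstruction appears in Rochet's theory of implementable allocations [8].

### 3.2 Universality via Nikodym Sets

Objective (2) gives prompt $x$ the extra weight $Z(x)$, which depends on the task. A shared RM can exploit this to select different prompts for different tasks.

In $\Pi_\kappa$, a task is likely to produce the example $(x,m)$ only if it lies near the line $m+\mathbb Rx$. Rewarding that example sends tasks near the line toward $m$. We therefore need lines that pass through their intended tasks and almost avoid the others. A quantitative Nikodym set [9] provides them.

**Theorem 1.** *Let $p\ge2$, let the policy class be $\Pi_\kappa$, and let $g$ be Lipschitz. For every $\varepsilon\in[\kappa^{-1/10},1]$ there is an RM with $0\le r\le C\beta(\log\kappa)^{p+1}$ and*

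$$\mathrm{Miss}_\varepsilon(r)\le\frac{C}{\varepsilon^{p+1}(\log\kappa)^{p-1}} .$$

*Consequently $\mathrm{Price}\le C(\log\kappa)^{-2(p-1)/(p+3)}$. For every measurable $g$, $\mathrm{Price}\to0$ as $\kappa\to\infty$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Finite response sets suffice. Restrict responses to $\sigma\mathbb Z^p\cap B(0,1/\sigma)$ and renormalize, which gives a log-linear softmax class. As $\sigma\to0$, its Hessians $A_x\mathrm{Cov}_\theta(y|x)A_x$ converge uniformly to $A_x$. The weight $w$ constructed below is Riemann integrable in $y$ on bounded sets. Hence each inner objective converges uniformly up to an additive constant, and its minimizer converges. For small $\sigma$, the bounds hold with condition number $2\kappa$ and tolerance $2\varepsilon$.

### 3.3 Lower Bound Analysis

The following bounds allow any policy class satisfying Assumption 1 and RMs of any size and range.

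**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, on the rotation instance, every RM satisfies*

$$\mathrm{Miss}_{\varepsilon_0}(r)\ge c/\log\kappa .$$

*In particular, for $\Pi_\kappa$ and each fixed $\varepsilon\le\varepsilon_0$, we have $\inf_r\mathrm{Miss}_\varepsilon(r)=\Theta(1/\log\kappa)$.*

*Proof.* See Appendix D. ∎

**Theorem 3.** *For every $p\ge2$, the swap instance satisfies*

$$\mathrm{Price}\ge c\,\mathsf K_p\big(\tfrac12\kappa^{-1/2}\big)^{C}.$$

**Corollary 1.** *Consider the swap instance.*

*(a) If $p=3$, then $\mathrm{Price}\ge c_\gamma\kappa^{-\gamma}$ for every $\gamma>0$.*

*(b) This bound holds for $\Pi_\kappa$ in all dimensions $p\ge2$ if and only if the Kakeya volume conjecture holds in all dimensions.*

*Proof.* See Appendix E for both results. ∎

**Remark 2.** With two parameters, reaching price $\eta$ on the rotation instance takes condition number $\exp(\eta^{-\Theta(1)})$. Good conditioning helps the optimization in [1], but limits what a shared RM can express.

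**Remark 3.** Kulkarni [10] reports that a recent OpenAI manuscript on local smoothing settles the Kakeya conjecture in all dimensions. We have not checked that manuscript and do not use it. Corollary 1(a) extends to every dimension in which the volume bound holds.

## 4 Conclusion

Omitting the partition function lets one RM approximately replace a continuum of task-specific RMs, at the cost of a large condition number. The optimal miss rate is determined in dimension two. The exact rate in higher dimensions and the exact logarithmic exponent of the mean squared price remain undetermined. Our results concern exact inner solutions in fixed dimension, and we do not show that gradient-based meta-training finds the RM constructed here.

## Appendix A. Supporting Lemmas

Fix an RM and let $J(\theta)=\mathbb E_{\mathcal D^\theta}w$, which is bounded and positive. Let $\mathcal P_\tau=w\mathcal D^\tau/J(\tau)$. The first lemma extends the EM ascent inequality of [2] from the minimizer to a tube.

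**Lemma 1.** *Let $\delta=\frac12\kappa^{-1/2}$ and $m=\theta_r(\tau)$, with $\|m\|\le2$. Suppose $\theta$ is within $\delta$ of a point $z\in[\tau,m]$ with $\|z-\tau\|\ge1$. Then $\log J(\theta)\ge\log J(\tau)+3\mu/8$.*

*Proof.* Put $F(\theta)=-\mathbb E_{\mathcal P_\tau}\log\pi_\theta$. Jensen's inequality gives

$$\log\frac{J(\theta)}{J(\tau)}=\log\mathbb E_{\mathcal P_\tau}\frac{\pi_\theta}{\pi_\tau}\ge F(\tau)-F(\theta).$$

Let $d=\|m-\tau\|\le4$ and $z=(1-s)\tau+sm$, so that $sd\ge1$. The point $m'=m+(\theta-z)/s$ is within $\delta d\le1$ of $m$ and lies in $\Theta$. Since $\nabla F(m)=0$,

$$F(m')\le F(m)+\tfrac L2\delta^2d^2\le F(m)+\tfrac\mu8d^2\le F(\tau)-\tfrac{3\mu}8d^2 .$$

Now $\theta=(1-s)\tau+sm'$. Convexity gives $F(\tau)-F(\theta)\ge\frac38\mu sd^2\ge\frac38\mu$. ∎

Let $\mathcal M^*=\{(a,u):(u,a)\in\mathcal M\}$. Exchanging slopes and intercepts is the standard projective link between Kakeya and Nikodym problems [11].

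**Lemma 2.** *For $k,R\ge1$,*

$$|X_{k\delta}(\mathcal M)|\le(k+2)^{p-1}|X_\delta(\mathcal M)|,\qquad |X_{2\delta}(\mathcal M^*;1\le|t|\le R)|\le CR^{p+1}|X_\delta(\mathcal M)|.$$

*Proof.* In each slice of fixed $t$, take a maximal $2\delta$-separated set of centers. Their open $\delta$-balls are disjoint, and their $(k+2)\delta$-balls cover the slice of $X_{k\delta}$. This proves the first bound.

For $|t|\ge1$, the slice of $X_{2\delta}(\mathcal M^*;\mathbb R)$ at $t$ lies in $t$ times the slice of $X_{2\delta}(\mathcal M)$ at $s=1/t$. Integrate using $|t|^{p-1}|dt|\le R^{p+1}|ds|$, and apply the first bound. ∎

## Appendix B. Proof of Proposition 1

(a) We have $\mathbb E_xA_x=\bar aI$ with $\bar a>0$. An interior minimizer of (1) therefore satisfies

$$\bar a\,\bar\theta_r(\tau)=\mathbb E_x\nabla\Psi_x(\tau),\qquad\Psi_x(\tau)=\log\int w(x,y)\,e^{\tau^\top A_xy-\frac12y^\top A_xy}\,dy .$$

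Each $\Psi_x$ is convex. Hence $\langle\bar\theta_r(\tau)-\bar\theta_r(\tau'),\tau-\tau'\rangle\ge0$ whenever both minimizers are interior.

Suppose $\tau\in B_+$ and $\tau'\in B_-$ both have error at most $\frac14$. Then the first vector lies in $B(-2e_1,1)$ and the second in $B(2e_1,1)$, so their inner product is negative. Thus one of the two balls is missed entirely.

(b) Suppose $\tau\in[\frac12,\frac34]$ and $\tau'\in[-\frac34,-\frac12]$ both have error at most $\frac14$. Lemma 1 gives $J(\tau')>J(\tau)>J(\tau')$. Thus one of these intervals is missed entirely, and each has probability $\frac18$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Useful Lemmas

In this appendix $\delta=\kappa^{-1/10}$, and $\nu$ is either

$$\nu_1=(\log(1/\delta))^{1-p}\qquad\text{or}\qquad\nu_2=\delta^{-2}\mathsf K_p(\delta).$$

The second choice is needed only for Corollary 1. Let $\Gamma=[-\frac12,0]\times[0,\frac18]^{p-1}$.

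**Lemma 3.** *There is a finite family $\mathcal F$ of lines with $\|u\|,\|a\|\le C$ such that $X_\delta(\mathcal F)\supset\Gamma$ and*

$$|X_{2\delta}(\mathcal F;3\le|t|\le R)|\le C\nu R^{p+1}\quad\text{for all }R\ge3 .$$

*Proof for $\nu_1$.* We use the digit form of the Perron tree, as in Keich [12]; see [13] for higher-dimensional Perron trees. Let $n$ be least with $4^{-n}<\delta/\sqrt p$, and put $t_k=-1+2k/n$. Consider the planar lines

$$\xi_\omega(t)=\tfrac14\sum_{k=1}^{2n}\omega_k2^{-k}(t-t_k),\qquad\omega\in\{0,1\}^{2n}.$$

Let $\mathcal M$ consist of the lines in $\mathbb R^p$ whose $p-1$ transverse coordinates each have this form.

For $t\in[-1,1]$, choose $0\le k\le n$ with $|t-t_k|\le2/n$. The terms after the $k$-th contribute $O(2^{-k}/n)$. The values $\xi_\omega(t)$ therefore lie in $2^k$ intervals of that length. Their $\delta$-neighborhood has length at most $C/n+2^{n+1}\delta\le C/n$. Hence $|X_\delta(\mathcal M)|\le C\nu_1$.

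Exchanging slope and intercept gives $\sum_k\omega_kc_k$, where $c_k=\frac142^{-k}(1-tt_k)$. For $t\in[-\frac12,0]$,

$$0<c_k\le2c_{k+1},\qquad2c_1\ge\tfrac18,\qquad c_{2n}\le4^{-n}.$$

Start from any number in $[0,\frac18]$ and successively subtract $c_k$ whenever the result is nonnegative. By induction, the remainder after step $k$ is at most $c_k$. Thus the subset sums are $4^{-n}$-dense in $[0,\frac18]$, and $X_\delta(\mathcal M^*)\supset\Gamma$. Take $\mathcal F=\mathcal M^*$ and apply Lemma 2.

*Proof for $\nu_2$.* Choose $\mathcal M$ attaining $\mathsf K_p(\delta)$ within a factor of two, and put $Y=X_{\delta/2}(\mathcal M^*)$. The intercepts of $\mathcal M^*$ are $\delta$-separated, so the slab $|t|\le c\delta$ gives $|Y|\ge c\delta^p\#\mathcal M$. Hence $|X_\delta(\mathcal M)|\le C\delta^{-1}\mathsf K_p(\delta)|Y|$.

A uniform translation from $[-2,2]\times[-3,3]^{p-1}$ makes $Y$ cover any given point of $\Gamma$ with probability $c|Y|$. By a union bound, some $O(|Y|^{-1}\log(1/\delta))$ translates cover a $\delta/2$-net of $\Gamma$. Let $\mathcal F$ be the union of the corresponding translates of $\mathcal M^*$, and apply Lemma 2 to each. ∎

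**Lemma 4.** *For $0<h\le c$ there is $\Omega'\subset\Omega$ with $|\Omega\setminus\Omega'|\le C\nu h^{-p-1}$, and a line $\ell_\tau$ through each $\tau\in\Omega'$, such that:*

*(a) $\ell_\tau$ contains a point $m_\tau\in\Theta$ with $\|m_\tau-g(\tau)\|\le Ch$;*

*(b) if $\tau'\in\Omega'$ and $\operatorname{dist}(\tau',\ell_\tau)\le h^2\delta/2$, then $\|\tau'-\tau\|\le Ch$.*

*Proof.* For each grid cube $Q$ of side $h$ meeting $\Omega$, pick $\tau_Q\in Q\cap\Omega$. Use orthonormal coordinates centered at $\tau_Q$ whose first axis contains $g(\tau_Q)$. In these coordinates let $\Phi(t,\xi)=(ht,h^2\xi)$.

Cover $Q$ by $O(h^{1-p})$ boxes $b+\Phi(\Gamma)$ with $\|b\|\le Ch$. For each box, delete from $\Omega$ the set

$$b+\Phi\big(X_{2\delta}(\mathcal F;3\le|t|\le6/h)\big).$$

There are $O(h^{1-2p})$ boxes in total, and $\det\Phi=h^{2p-1}$. By Lemma 3, the deleted measure is at most $C\nu h^{-p-1}$. Let $\Omega'$ be what remains.

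Each $\tau\in\Omega'\cap Q$ equals $b+\Phi(t,u+e+ta)$ for some $(u,a)\in\mathcal F$, $|t|\le1$ and $\|e\|<\delta$. Let $\ell_\tau$ be the line obtained by varying $t$. It stays within $Ch$ of the first axis for $|t|\le6/h$. Since $g$ is Lipschitz, this gives (a).

For (b), the slope of $\ell_\tau$ is at most one. Thus $\tau'=b+\Phi(t',\xi')$ with $\|\xi'-u-t'a\|<2\delta$ and $|t'|\le6/h$. As $\tau'$ was not deleted, $|t'|<3$. ∎

### C.2 Construction of the Reward

Put $q=\max\{\nu,\delta\}$. We prove that some RM satisfies

$$\mathrm{Miss}_\varepsilon(r)\le Cq\,\varepsilon^{-p-1}.\tag{4}$$

Apply Lemma 4 with $h=c_0\varepsilon$ for a small constant $c_0$. We may assume $q\le1$ and $\Omega'\ne\emptyset$, since otherwise $r=0$ satisfies (4).

**Rewarded examples.** Take a maximal $\kappa^{-1/2}$-separated set $\tau_1,\dots,\tau_n$ in $\Omega'$, so $n\le C\kappa^{p/2}$. Let $x_j$ be a unit direction of $\ell_{\tau_j}$. Put $m_j=m_{\tau_j}$ and $d_j(\tau)=\operatorname{dist}(\tau,\ell_{\tau_j})$, and define

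$$V_j=\{(x,y):\|x-x_j\|\le1/\kappa,\ \|y-m_j\|\le1/\kappa\},\qquad P_j(\tau)=\mathcal D^\tau(V_j).$$

On $V_j$ we have $\|y-\tau\|_{A_x}^2=\kappa d_j(\tau)^2+O(1)$. The volume of $V_j$ and the Gaussian normalizer are comparable to powers of $\kappa$. Therefore

$$\log P_j(\tau)=-\tfrac\kappa2d_j(\tau)^2+O(\log\kappa).\tag{5}$$

**Breaking ties.** We use exponential shifts, as in Miller, Peng and Xu [14]. Let $\zeta_j$ be independent exponential variables of mean $\lambda=q^{-1}\log\kappa$. Call $j$ the *winner* at $\tau$ if $\zeta_j+\log P_j(\tau)$ exceeds every other such score by more than $s=(p+2)\log\kappa$.

For every real $t$, we have $\Pr(\zeta_j>t+s)\ge e^{-s/\lambda}\Pr(\zeta_j>t)$. Conditioning on the other shifts and summing over $j$ shows that a winner exists with probability at least $e^{-s/\lambda}\ge1-(p+2)q$.

By Markov's inequality and a union bound, we can fix shifts with $\max_j\zeta_j\le(p+1)\lambda\log\kappa$ for which tasks without a winner have probability at most $Cq$. For a large constant $C_1$, set

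$$w=1+\kappa^{C_1}\sum_je^{\zeta_j}\mathbf 1_{V_j},\qquad r=\beta\log w .$$

Then $0\le r\le C\beta q^{-1}\log^2\kappa$.

**The winner points to the right policy.** Let $\tau\in\Omega'$ have winner $j$. Some $i$ has $d_i(\tau)\le\kappa^{-1/2}$. By (5), the winning score is therefore at least $-C\log\kappa$. A second use of (5) gives

$$d_j(\tau)\le\frac{C\log\kappa}{\sqrt{q\kappa}}\le C\kappa^{-0.45}\log\kappa\le\frac{h^2\delta}2,$$

because $h^2\delta\ge c\kappa^{-0.3}$. Lemma 4 and the Lipschitz condition yield $\|m_j-g(\tau)\|\le Ch$.

**Fine-tuning follows the winner.** Put $W_i=\kappa^{C_1}e^{\zeta_i}P_i(\tau)$. The lower bound on the winning score gives $W_j\ge\kappa^2$ when $C_1$ is large. The winning margin gives $\sum_{i\ne j}W_i\le\kappa^{-2}W_j$. Hence

$$\mathbb E_{\mathcal P_\tau}\|y-m_j\|^2\le\frac{\kappa^{-2}W_j+C\sum_{i\ne j}W_i+C}{W_j}\le C\kappa^{-2}.$$

The parameter $\theta_r(\tau)$ minimizes the nonnegative, 1-strongly convex function $F(\theta)=\frac12\mathbb E_{\mathcal P_\tau}\|y-\theta\|_{A_x}^2$ on $\Theta$. Thus $\|\theta_r(\tau)-m_j\|^2\le2F(m_j)\le C/\kappa$. The total error is at most $Ch+C\kappa^{-1/2}\le\varepsilon$, which proves (4).

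Taking $\nu=\nu_1$ gives the first claim of the theorem. The price bound follows from (3) with $\varepsilon=(\log\kappa)^{-(p-1)/(p+3)}$. For measurable $g$, approximate $g$ in mean square by Lipschitz maps into $B(0,2)$. ∎

## Appendix D. Proof of Theorem 2

Let $\varepsilon_0$ be small and $\delta=\frac12\kappa^{-1/2}\le\varepsilon_0$. Call a task *good* if its error is at most $\varepsilon_0$, and let $E$ be the set of other tasks.

For good $\tau$, let $\ell_\tau$ be the line through $\tau$ and $\theta_r(\tau)$. Let $T_\tau$ be the rectangle of width $2\delta$ whose axis is the last $\varepsilon_0$ of the segment $[\tau,\theta_r(\tau)]$. Then $T_\tau\subset B(g(\tau),3\varepsilon_0)\subset\Omega$. By Lemma 1, $\log J\ge\log J(\tau)+3\mu/8$ on $T_\tau$. Call a good task *costly* if $|T_\tau\cap E|\ge\frac12|T_\tau|$.

**Step 1: a segment of costly tasks.** We claim that either $|E|\ge c$, or there is a segment $\Sigma\subset\Omega$ of length at least $\varepsilon_0$ such that:

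- at least half of $\Sigma$ consists of costly tasks;
- the lines of these tasks meet $\Sigma$ at angles at least $c$.

Write $v(\tau)=g(\tau)-\tau$ and $\omega=\tau/|\tau|$. Then

$$v(\tau)=(\tfrac32i-|\tau|)\,\omega,\qquad v(g(\tau))=-\tfrac32(1+i)\,\omega .$$

The vector $v(\tau)$ is uniformly transverse to both $\omega$ and $v(g(\tau))$.

Suppose first that all good tasks are costly. Either $|E|\ge c$, or some full radial segment of $\Omega$ is at least half good and serves as $\Sigma$.

Otherwise, choose a good task $\tau$ that is not costly, with $\log J(\tau)$ less than $3\mu/8$ below the supremum over such tasks. Every good task in $T_\tau$ must then be costly. More than half of $T_\tau$ is good, so some lengthwise segment $\Sigma$ of $T_\tau$ is at least half good. Its direction is $v(\tau)+O(\varepsilon_0)$. The lines of its good tasks have directions $v(g(\tau))+O(\varepsilon_0)$. This proves the claim.

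**Step 2: Córdoba's argument [15].** Choose $n\asymp1/\delta$ costly tasks $\tau_1,\dots,\tau_n$ that are $\delta$-separated and ordered along $\Sigma$. Write $\ell_i,T_i$ for their lines and rectangles.

Suppose $T_i$ and $T_j$ intersect, and let $\alpha$ be the angle between their lines. Transversality gives

$$c|i-j|\delta\le\operatorname{dist}(\tau_j,\ell_i)\le C(\alpha+\delta).$$

Therefore $|T_i\cap T_j|\le C\delta^2/(\alpha+\delta)\le C\delta/(1+|i-j|)$. By Cauchy–Schwarz,

$$c\le\sum_i|T_i\cap E|\le|E|^{1/2}\Big(\sum_{i,j}|T_i\cap T_j|\Big)^{1/2}\le C\sqrt{|E|\log\kappa}.$$

Thus $|E|\ge c/\log\kappa$. Theorem 1 gives the matching upper bound. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

### E.1 An Expansion Lemma

We use the following consequence of Guth's multilinear Kakeya theorem [16, Theorem 2]. For $i=1,\dots,p$, let $U_i$ be a union of $n_i$ cylinders of radius $\delta$. Suppose every choice of one unit direction from each family has determinant at least $\vartheta$ in absolute value. Then

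$$|U_1\cap\dots\cap U_p|\le C\Big(\vartheta^{-1}\prod_{i=1}^p\big(n_i\delta^{p-1}\big)\Big)^{1/(p-1)}.\tag{6}$$

Let $\delta=\frac12\kappa^{-1/2}$ and $K=\mathsf K_p(\delta)$. For a small constant $c_0$, set

$$\rho=c_0K,\qquad h=\rho^{p^2},\qquad\eta=h^{(p-1)(p^2+4)}.$$

Call a task *good* if its error is at most $h$. For good $\tau\in B_+$, the line $\ell_\tau$ through $\tau$ and $\theta_r(\tau)$ has slope of norm at most one. Put $T_\tau=X_\delta(\{\ell_\tau\};[-0.95,-0.9])$.

We may assume $h,\delta\le0.01$. The axis of $T_\tau$ then lies on $[\tau,\theta_r(\tau)]$, within $0.16$ of $\theta_r(\tau)$. Also $\|\theta_r(\tau)+e_1\|\le0.26$. Together with Lemma 1, this gives

$$T_\tau\subset B_-\cap\{J>J(\tau)\}.\tag{7}$$

**Lemma 5.** *If $G\subset B_+$ consists of good tasks and $|G|=\eta$, then $\big|\bigcup_{\tau\in G}T_\tau\big|\ge5\eta$.*

*Proof.* A single tube suffices unless $\delta^{p-1}\le C\eta$. Assume this inequality, which implies $\delta\le h$.

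**Step 1: tubes from one cube.** Let $Q$ be a grid cube of side $h$ with $\eta_Q=|G\cap Q|>0$. Some slice $t=t_0$ of $G\cap Q$ has measure at least $\eta_Q/h$. Choose $n_Q=\lceil c\eta_Q/(h\delta^{p-1})\rceil$ tasks $(t_0,u_i)$ in this slice that are $\delta$-separated. Let $U_Q$ be the union of their tubes.

Their lines are $\xi=u_i+(t-t_0)a_i$. Put $s=1/(t-t_0)$, and write $s=s_0+\lambda t'$ with $\lambda>0$ so that $t\in[-0.95,-0.9]$ corresponds to $t'\in[-1,1]$. Here $c\le\lambda\le|s|\le1$.

The map $(t,\xi)\mapsto(t',s\xi/\lambda)$ has Jacobian comparable to one. It turns the tubes into tubes of radius at least $\delta$, with slopes $u_i$ and bounded intercepts. After a translation, a constant fraction of the intercepts lie in $[-1,1]^{p-1}$. The definition of $K$ and the choice of $n_Q$ give

$$|U_Q|\ge cK\eta_Q/h,\qquad n_Q\delta^{p-1}\le C\eta/h.\tag{8}$$

**Step 2: directions through a point lie near a moment curve.** Let $v$ be the affine extension of $g-\mathrm{id}$ from $B_+$. Its linear part $\frac12N-I$ is invertible. Fix $\tau_Q\in G\cap Q$ for each cube.

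If $z\in U_Q$, then $z=\tau_Q+sv(\tau_Q)+O(h)$ for some $s\in[0.9,0.99]$. Applying $v$ gives

$$v(z)=\big((1-s)I+\tfrac s2N\big)v(\tau_Q)+O(h).$$

With $\alpha_Q=s/(2-2s)$, inversion yields

$$v(\tau_Q)=(1+2\alpha_Q)\sum_{k=0}^{p-1}(-\alpha_Q)^kN^kv(z)+O(h).\tag{9}$$

For fixed $z$, it follows that $\|\tau_Q-\tau_{Q'}\|\le C(|\alpha_Q-\alpha_{Q'}|+h)$. Each interval of length $h$ therefore contains $\alpha_Q$ for only $O(1)$ cubes. In particular, $M(z)=\#\{Q:z\in U_Q\}\le C/h$.

Let $H=\{z:M(z)>C_2\rho/h\}$ for a large constant $C_2$. For $z\in H$, some $p$ of the values $\alpha_Q$ are pairwise $\rho$-separated. The matrix with columns $v(z),Nv(z),\dots,N^{p-1}v(z)$ is triangular. Its diagonal entries equal $-1-z_1$, of absolute value at least $0.05$.

By (9) and the Vandermonde formula, the corresponding vectors $v(\tau_Q)$ have absolute determinant at least

$$c\rho^{p(p-1)/2}-Ch\ge ch^{1/2}-Ch.$$

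Every line from $Q$ has direction $v(\tau_Q)+O(h)$. For small $c_0$, these $p$ families therefore satisfy the hypothesis of (6) with $\vartheta=h$.

**Step 3: counting.** There are $O(h^{-p^2})$ tuples of $p$ cubes. By (6) and (8),

$$|H|\le Ch^{-p^2-3}\eta^{p/(p-1)}=Ch\eta .$$

Let $U=\bigcup_QU_Q$. Since $h\le\rho$,

$$\frac{cK\eta}h\le\sum_Q|U_Q|=\int M\le\frac Ch\big(\rho|U|+|H|\big)\le\frac{C\rho}h\big(|U|+\eta\big).$$

These constants do not depend on $c_0$. Since $\rho=c_0K$, a small $c_0$ gives $|U|\ge5\eta$. ∎

### E.2 Proof of Theorem 3

Choose a level $j_0$ and a measurable set $S\subset\Omega$ with $|S|=4\eta$ and

$$\Omega\cap\{J>j_0\}\subset S\subset\{J\ge j_0\}.$$

Suppose the tasks that are not good have measure at most $2\eta$. Then $S$ contains a set $G$ of good tasks, of measure $\eta$, inside one of the two balls. The instance and Assumption 1 are invariant under $\theta\mapsto-\theta$, so we may take $G\subset B_+$.

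By (7), all tubes from $G$ lie in $S$. This contradicts Lemma 5. Hence $\mathrm{Miss}_h(r)\ge c\eta$ for every RM, and (3) gives $\mathrm{Price}\ge ch^2\eta\ge cK^C$. ∎

### E.3 Proof of Corollary 1

(a) Wang and Zahl [17, Theorem 1.2] prove the following for every $\gamma>0$ and all sufficiently small $\delta$. Any family of unit $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\delta$-separated directions satisfies $|\bigcup T|\ge\delta^\gamma\sum|T|$.

The tubes defining $\mathsf K_3(\delta)$ contain unit $c\delta$-tubes with $c\delta$-separated directions. A constant fraction of these lie in one unit ball. Thus $\mathsf K_3(\delta)\ge c_\gamma\delta^\gamma$, and Theorem 3 applies.

(b) One direction is Theorem 3. For the other we use a product argument, as Keleti [18] does for line segment extensions. We first show that, for each fixed $k$,

$$\mathsf K_{kp}(\delta)\le C_k\,\mathsf K_p(\delta)^k.\tag{10}$$

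Take an admissible family $\mathcal M$ and parametrize its lines by $f(t)=(t,u+ta)$. In $\mathbb R^{kp}$ form all lines

$$t\mapsto\big(f_1(t),f_2(\lambda_2t),\dots,f_k(\lambda_kt)\big),\qquad f_i\in\mathcal M,\quad\lambda_i\in[\tfrac14,\tfrac12]\cap\delta\mathbb Z .$$

Their slopes are $\delta/4$-separated. Hence at least $c_k(\#\mathcal M)^k\delta^{1-k}$ of them have $\delta$-separated slopes. Their $\delta$-tubes lie in $X_{C\delta}(\mathcal M)^k$, so Lemma 2 gives (10).

If the conjecture fails in some dimension, then $\mathsf K_p(\delta)\le\delta^\gamma$ for some $\gamma>0$ along a sequence $\delta\to0$. By (10), some dimension $d$ has $\mathsf K_d(\delta)\le C\delta^3$ along that sequence.

Apply (4) in dimension $d$ with $\nu=\nu_2\le C\delta$, $\kappa=\delta^{-10}$ and $\varepsilon=\delta^{1/(d+3)}$. By (3), $\mathrm{Price}\le C\kappa^{-1/(5d+15)}$ along a sequence $\kappa\to\infty$. The bound in (a) therefore fails in dimension $d$. ∎
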